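# The limits of fixed tolls: Prior versus real-time information in polynomial congestion games

Claude

*Autonomous unpublished manuscript*

**Road tolls are usually fixed in advance, while the best guarantees for atomic congestion games use tolls that react to the current load. Can a planner make up for this by knowing the instance perfectly? We study this question for unweighted games with polynomial latencies of degree at most $d$ and nonnegative coefficients, where tolls do not depend on a user's identity. First, for every $d\ge2$ we determine the exact optimal price of anarchy of fully informed fixed tolls, measured over coarse correlated equilibria. For $d\ge3$, knowledge of the instance has no worst-case value: it is optimal to charge each road a common multiple of its uncongested travel time. Second, we show that as $d\to\infty$ the obstruction persists for pure Nash equilibria. In a symmetric congestion game with identical resources, every choice of fixed tolls leaves a pure equilibrium of inefficiency $(d/\ln d)^de^{o(d)}$, the worst-case order without tolls. Third, for coarse correlated equilibria and nondecreasing tolls with $K$ price levels, the optimal price of anarchy is $(d/\ln d)^d e^{-\min\{K\ln d,\,d\}+o(d)}$, with or without knowledge of the instance.**

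A tolling authority can invest in two kinds of information. It can study the network and its users beforehand, and set each price accordingly. It can also measure traffic as it occurs, and let prices respond. When traffic is a continuous flow, the first investment suffices, since suitable fixed tolls make the equilibrium optimal (1). With finitely many users there can be many equilibria, and the tolls must control all of them.

Paccagnan, Chandan, Ferguson and Marden (2, 3) computed the best tolls that use no information about the instance, both fixed and congestion-dependent. In (2) they asked how performance depends on the available information, and left open the broader trade-off between simplicity and efficiency. Their results lead to two questions:

- How efficient can fixed tolls be if the planner knows everything about the instance?
- How finely must tolls respond to congestion in order to do better?

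We work in Rosenthal's model (4). Each of finitely many users $i$ picks an action $a_i\in\mathcal A_i\subseteq 2^E$, where $E$ is a finite set of links. The load $|a|_e$ is the number of users on link $e$. Given latencies $\ell_e$ and tolls $\tau_e:\mathbb N\to\mathbb R_{\ge0}$, the user and system costs are

$$C_i(a)=\sum_{e\in a_i}\big[\ell_e(|a|_e)+\tau_e(|a|_e)\big],\qquad SC(a)=\sum_{e\in E}|a|_e\,\ell_e(|a|_e).$$

Throughout, each $\ell_e$ is a polynomial of degree at most $d$ with nonnegative coefficients.

**Main Contributions.**

- For coarse correlated equilibria and every $d\ge2$, we find the exact optimal price of anarchy of fixed tolls designed with complete information. For $d\ge3$, a one-parameter local rule attains it.
- For pure Nash equilibria and $d\to\infty$, fixed tolls improve the untolled worst case by a factor of at most $e^{o(d)}$. Local congestion-dependent tolls improve it by $e^{d-o(d)}$.
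- For coarse correlated equilibria and nondecreasing tolls, we determine the trade-off between efficiency and the number of price levels, up to a factor $e^{o(d)}$.

None of the lower bounds restricts the size of the tolls or the planner's computing power.

**Review of Fixed and Congestion-Dependent Tolls.** Without tolls, the exact price of anarchy is known and grows as $(d/\ln d)^de^{o(d)}$ (5). Caragiannis, Kaklamanis and Kanellopoulos (6) studied fixed tolls for affine latencies. With complete information, they obtained a tight factor of 2 for mixed equilibria, and showed that optimal pure equilibria cannot always be enforced. They can be enforced on symmetric series-parallel networks (7).

For higher degrees, the optimal guarantees with complete information use congestion-dependent tolls. Bilò and Vinci (8) achieved the Bell number $\mathcal B_{d+1}$. Paccagnan and Gairing (9) generalized their result and proved that no polynomial-time algorithm does better unless P = NP. The lower bounds for fixed tolls given here are exponentially larger than this barrier.

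The closest work is (2, 3), which optimizes fixed tolls among *local* mechanisms and reports the values for $d\le6$. The values for $3\le d\le 6$ are therefore not new. What is new is that no fully informed mechanism improves on them.

Static and step tolls have also been compared with dynamic tolls in continuous bottleneck models (10, 11). Demand predictions have been studied for mechanisms that add delay instead of charging money (12).

## Results

A toll has *$K$ levels* if it is nondecreasing in the load and takes at most $K$ values. It is *fixed* if $K=1$. A *global* mechanism is any map from games to tolls. In a *local* mechanism, $\tau_e$ depends only on $\ell_e$ and on the parameters $d$ and $K$.

A *coarse correlated equilibrium* (CCE) is a distribution over allocations such that $\mathbb E\,C_i(a)\le\mathbb E\,C_i(a_i',a_{-i})$ for all $i$ and all $a_i'\in\mathcal A_i$. These distributions include all Nash equilibria and describe the long-run outcomes of no-regret learning (13). The guarantees in (3, 8, 9) hold for them.

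Unless stated otherwise, the *price of anarchy* of a mechanism is the supremum of $\mathbb E\,SC(a)/\min_{a'}SC(a')$ over all games of degree at most $d$ and all their CCE.

**Optimal fixed tolls.** For $d\ge2$, let

$$q(x)=1+\frac{(x+1)^d-1}{x}.$$

This polynomial has degree $d-1$ and positive coefficients, so $q(x)/x^d$ decreases to zero. Let $k$ be the largest integer with $q(k)>k^d$. Since $q(2)>2^d$, we have $k\ge2$. Define

$$r=\frac{q(k+1)-q(k)}{(k+1)^d-k^d}\in(0,1),\qquad M=q(k)-rk^d,\qquad \rho_d=\frac{M}{1-r}.$$

Thus the segment from $(k^d,q(k))$ to $((k+1)^d,q(k+1))$ meets the diagonal at $(\rho_d,\rho_d)$.

> **Theorem 1.** For every $d\ge2$, the minimum price of anarchy over all global fixed-toll mechanisms is $\rho_d$.
>
> (a) For every $\varepsilon>0$ there is a network of identical parallel links on which every vector of fixed tolls admits a CCE of cost at least $\rho_d-\varepsilon$ times the optimum.
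>
> (b) For $d\ge3$, the local tolls $\tau_e=(M-1)\,\ell_e(1)$ attain $\rho_d$.
>
> (c) For $d=2$, the value $\rho_2=21/4$ is attained by $\tau_e=\frac{16}{5}\ell_e(\max\{1,y_e\})$, where the loads $y_e$ solve a linear relaxation of the instance.

The local rule needs one number per link, namely the travel time of a lone user. For quadratic latencies, global information improves the guarantee from $16/3$ to $21/4$. From degree three on, it brings no improvement.

| $d$ | No toll (5) | Fixed, local (3) | **Fixed, global (Theorem 1)** | Congestion-dependent, local (3) | Congestion-dependent, global (8) |
|---|---|---|---|---|---|
| 2 | 9.58 | 5.33 | **21/4 = 5.25** | 5.10 | 5 |
| 3 | 41.54 | 18.36 | **202/11 ≈ 18.36** | 15.55 | 15 |
| 4 | 267.64 | 89.41 | **9299/104 ≈ 89.41** | 55.45 | 52 |
| 5 | 1513.57 | 469.74 | **14562/31 ≈ 469.74** | 220.40 | 203 |
| 6 | 12345.20 | 3325.58 | **392419/118 ≈ 3325.58** | 967.53 | 877 |

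*Table 1. Prices of anarchy for polynomial latencies of degree at most $d$.*

**Fixed tolls and pure Nash equilibria.** For local tolls, the optimal guarantees for pure and coarse correlated equilibria coincide (3), because the worst instance can be chosen after the tolls. That argument fails against a global planner. Such a planner sees the instance first, and can price particular actions out of use. The next result gives one game that defeats all fixed tolls.

> **Theorem 2.** For every sufficiently large $d$ there is a symmetric congestion game, with $O(d^3)$ users and $O(d^5)$ links of latency $x^d$, in which every vector of fixed tolls admits a pure Nash equilibrium of cost at least
> $$\Big(\Big(1-\frac{17}{\sqrt{\ln d}}\Big)\frac{d}{\ln d}\Big)^d$$
> times the optimum.

By (5), this matches the untolled upper bound up to a factor $e^{o(d)}$. The actions in this game are subsets of links, and are not the paths of a network.

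**Number of price levels versus efficiency.** The last result interpolates between fixed and fully congestion-dependent tolls.

> **Theorem 3.** The infimum of the price of anarchy over $K$-level mechanisms is
> $$\Big(\frac d{\ln d}\Big)^d\exp\big(-\min\{K\ln d,\;d\}+o(d)\big)$$
> as $d\to\infty$, uniformly in $K\ge1$. This holds both for local and for global mechanisms.

On this scale, knowledge of the instance is irrelevant for every $K$, whereas responding to congestion is worth a factor $e^d$. Obtaining that factor takes $(1+o(1))\,d/\ln d$ levels. By Theorem 2, local tolls with this many levels beat every global fixed-toll mechanism by a factor $e^{d-o(d)}$, even for pure equilibria.

All proofs are in the supplementary material below.

## Discussion and Conclusions

In these games, knowing the instance does not substitute for observing congestion. With fixed tolls, a crowded allocation can sustain itself: joining a crowd costs much more than already belonging to one, and a fixed toll charges both alike. The planner can influence where crowds form, but in our constructions cannot prevent them.

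These are worst-case statements, and information can be valuable on a particular network (7). Two questions remain open. Theorem 2 is asymptotic and does not give the exact optimum for pure equilibria at a given degree. We also do not know whether it holds when the actions are all origin-destination paths of a network.

# Supplementary Material

## 1. Preliminaries

Write $f_e=\ell_e+\tau_e$, $c_e(x)=x\ell_e(x)$ and $\Delta(x)=(x+1)^d-x^d$. The first lemma is the standard smoothness argument (3, 9, 13).

**Lemma 1.** *Let every $f_e$ be nondecreasing, let $\nu>0$, and let $y_e$ be the expected loads of a profile of mixed actions. Suppose that*
$$c_e(x)+\nu\,[\,y_ef_e(x+1)-xf_e(x)\,]\le R_e$$
*for all links $e$ and integers $x\ge0$. Then every CCE has expected system cost at most $\sum_eR_e$.*

*Proof.* Let each user deviate to her mixed action, and sum the equilibrium conditions. Monotonicity gives $\mathbb E\sum_e[y_ef_e(|a|_e+1)-|a|_ef_e(|a|_e)]\ge0$. Add $\nu$ times this quantity to $\mathbb E\,SC(a)$. ∎

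Let $G_n$ be the game with $n$ users and $n$ parallel links of latency $x^d$. Its optimal cost is $n$. A *load vector* is a nonnegative integer vector with sum $n$. Put

$$f^+(x)=\frac xn f(x)+\Big(1-\frac xn\Big)f(x+1).$$

The next lemma is a duality argument in the spirit of (14).

**Lemma 2.** *Fix tolls on $G_n$ and a number $R$. Suppose that for every $v\in\mathbb R^n_{\ge0}$ with $\sum_ev_e=n$ and $\max_ev_e^{d+1}<R$, there is a random load vector $Y$ with*

$$\mathbb E\sum_eY_e^{d+1}\ge R,\qquad \sum_e\mathbb E\big[v_ef_e^+(Y_e)-Y_ef_e(Y_e)\big]\ge0.\tag{1}$$

*Then some CCE has cost at least $R$.*

*Proof.* Given $Y$, assign users to links uniformly at random subject to these loads. Each user pays $\frac1n\mathbb E\sum_eY_ef_e(Y_e)$ in expectation. By always choosing $e$ she would pay $\mathbb Ef_e^+(Y_e)$.

If users choose independently with probabilities $v_e/n$, the second inequality in Eq. (1) is therefore an equality. By Jensen's inequality the cost is at least $\max_ev_e^{d+1}$. So Eq. (1) can also be met for the vectors $v$ omitted from the hypothesis.

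The laws of $Y$ with cost at least $R$ form a compact convex set, and the second expression is affine in both the law and $v$. By the minimax theorem, one law works for all $v$. Concentrating $v$ on each link in turn gives the CCE conditions. ∎

We use *pairwise rounding* (15). Assign to some coordinates of a vector closed intervals containing them. While two of them are interior to their intervals, transfer mass between them until one reaches an endpoint. Choose the direction at random so that the transfer has mean zero. This preserves the sum and all expectations, and leaves at most one interior coordinate.

For $v\ge0$, let $Z_v$ be the variable on $\{\lfloor v\rfloor,\lceil v\rceil\}$ with mean $v$. If a vector has an integer sum, pairwise rounding turns it into an integer vector with the same sum and with marginals $Z_{v_e}$.

## 2. Lower bound for fixed tolls

*Proof of Theorem 1(a).* For $u\in[k,k+1]$, define

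$$P=\frac{\mathbb E[Z_u\cdot Z_u^{d}]}{u},\qquad Q=\frac{\mathbb E[Z_u\,q(Z_u)]}{u}.$$

As $u$ increases, $(P,Q)$ traverses the segment that defines $\rho_d$. It meets the diagonal at some $u^*\in(k,k+1]$. Take $u$ slightly below $u^*$, so that $P>\rho_d-\varepsilon$ and $\eta=Q-P$ is small and positive.

For $v\ge u$, let $\pi_v$ be the law of $Z_v$. For $v<u$, let it be the law of a variable equal to $Z_u$ with probability $v/u$ and to zero otherwise. If $Y\sim\pi_v$, then $\mathbb EY=v$ and $\mathbb EY^{d+1}\ge Pv$. For $v\ge u$, the inequality holds because $\mathbb EZ_v^{d+1}$ is convex in $v$ and vanishes at zero.

We claim that

$$s(v):=\mathbb E\big[v(Y+1)^d-Y^{d+1}\big]\ \ge\ T(v):=\eta+(Q-1+\eta)(v-1).\tag{2}$$

For $v\le u$ we have $s(v)=v(1+v(Q-1)-P)$, and hence $s(v)-T(v)=(Q-1)(v-1)^2$.

For $v\ge u$ the function $s$ is nondecreasing. Indeed, for $v\in(i,i+1)$,

$$s'(v)=\mathbb E(Z_v+1)^d+v\Delta(i+1)-(i+1)^d-i\Delta(i)\ge0.$$

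On $[u,k+1]$ this gives
$$s(v)-T(v)\ge(Q-1)(u-1)^2-(k+1-u)(Q-1+\eta).$$
The right side is positive for $u$ near $u^*$, since $u^*-1>1>k+1-u^*$.

On $[i,i+1]$ with $i\ge k+1$, we have $s(v)\ge s(i)\ge i\Delta(k+1)$ and $T(v)\le i(Q-1+2\eta)$. Moreover,

$$Q-1\le q(k+1)-1=\frac1{k+1}\sum_{j=1}^{k+1}\Delta(j)<\Delta(k+1).$$

So Eq. (2) holds once $\eta$ is small enough.

Now fix $u$, let $n$ grow, and apply Lemma 2 with $R=(\rho_d-\varepsilon)n$. Given $v$, first apply pairwise rounding with the interval $[0,u]$ to the coordinates below $u$. Then round the whole vector to a load vector $Y$. Since $\mathbb EY=v$, **the fixed tolls cancel from Eq. (1)**, whatever their values.

The first stage leaves at most one coordinate with a value $w\in(0,u)$. Let $Y'$ equal $Y$, except that this coordinate is resampled from $\pi_w$. Because $\pi_w$ is affine in $w\in[0,u]$, each $Y'_e$ has law $\pi_{v_e}$. In the one coordinate where the vectors may differ, $v_e$, $Y_e$ and $Y_e'$ are all at most $k+1$. Summing over links and using $\sum_e v_e=n$, we obtain

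$$\mathbb E\sum_eY_e^{d+1}\ge Pn-O(1),\qquad \sum_e\mathbb E\big[v_e(Y_e+1)^d-Y_e^{d+1}\big]\ge\eta n-O(1).$$

Finally, for $\ell(x)=x^d$ we have $(x+1)^d-\ell^+(x)=x\Delta(x)/n\le d(x+1)^d/n$. The condition $\max_e v_e^{d+1}<R$ implies $Y_e=O(n^{1/(d+1)})$. Replacing $(Y_e+1)^d$ by $\ell^+(Y_e)$ therefore loses only $o(n)$, uniformly in $v$. Both parts of Eq. (1) hold for large $n$. ∎

## 3. Matching fixed tolls

Take $\nu=1/(1-r)$ in Lemma 1. For a link with fixed toll $\tau$, its condition with $R_e=\rho_d\,y\ell(y)$ becomes

$$y\,\ell(x+1)-r\,x\ell(x)+\tau\,(y-x)\le M\,y\ell(y).\tag{3}$$

The polynomial $\psi(x)=q(x)-rx^d-M$ vanishes at $k$ and $k+1$. Its coefficients change sign at most twice, and the leading one is negative. By Descartes' rule of signs, $\psi\le0$ on $[0,k]\cup[k+1,\infty)$. In particular, $M\ge q(0)=d+1$.

**Lemma 3.** *If $d\ge3$, then $\phi(z):=(z+\frac12)^d-rz^{d+1}\le M$ for all $z\ge0$.*

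*Proof.* Define

$$A(z)=\frac{d\,(z+\frac12)^{d-1}}{(d+1)z^d},\qquad F(z)=\Big(z+\frac12\Big)^{d-1}\Big(\frac12+\frac z{d+1}\Big).$$

The function $A$ decreases from $\infty$ to $0$, and $F$ increases. The maximizer $z^*$ of $\phi$ satisfies $A(z^*)=r$ and $\phi(z^*)=F(z^*)$. It suffices to find $\bar z$ with $A(\bar z)\le r$ and $F(\bar z)\le M$.

For $d\le6$ the table gives such a point. For $d\ge7$ we take $\bar z=k-\frac12$, and the table verifies $A(\bar z)\le r$ up to $d=11$.

| $d$ | $k$ | $\bar z$ | $A(\bar z)\le$ | $r\ge$ | $F(\bar z)\le$ | $M\ge$ |
|---|---|---|---|---|---|---|
| 3 | 2 | 2.55 | 0.4208 | 0.4210 | 10.59 | 10.63 |
| 4 | 3 | 3.1 | 0.4042 | 0.4057 | 52.26 | 53.13 |
| 5 | 3 | 3 | 0.52 | 0.56 | 151 | 205 |
| 6 | 3 | 3 | 0.62 | 0.75 | 488 | 815 |
| 7 | 4 | 3.5 | 0.56 | 0.59 | | |
| 8 | 4 | 3.5 | 0.65 | 0.73 | | |
| 9 | 5 | 4.5 | 0.47 | 0.57 | | |
| 10 | 5 | 4.5 | 0.53 | 0.69 | | |
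| 11 | 5 | 4.5 | 0.59 | 0.81 | | |

For $d\ge7$, put $a=(1+\frac1k)^d$ and $b=(1+\frac1{k+1})^d$. The inequality $q(k)>k^d$ gives $a>k-0.01$.

If $d\ge12$, then $k\ge6$ because $(7/6)^{12}>6$. Hence $b\ge a^{k/(k+1)}>4.6$, and

$$kr\ \ge\ \frac{k}{k+1}\,b-1\ \ge\ \frac67b-1\ \ge\ b^{2/3}\ \ge\ \Big(1+\frac1{2k-1}\Big)^d\ \ge\ kA(\bar z).$$

The first step uses $q(k+1)-q(k)\ge\frac{(k+2)^d}{k+1}-\frac{(k+1)^d}{k}$. The fourth reduces to $4k^4-18k^3-25k^2+20k-4\ge0$, which holds for $k\ge6$.

It remains to show $F(\bar z)\le M$ for all $d\ge7$. First, $k\le d/2+1$. For $d\le11$ this follows from the table. For $d\ge12$ it is clear if $k\le7$, and otherwise follows from $e^{d/k}\ge a>e^2$. Thus $F(\bar z)\le k^{d-1}$.

Second, $q(k+1)\le(1+\frac1k)^{d-1}q(k)$, so

$$M=\frac{a\,q(k)-q(k+1)}{a-1}\ge\frac{q(k)}{k+1}\cdot\frac a{a-1}.$$

If $a\le k+1$, this is at least $q(k)/k\ge k^{d-1}$. If $a>k+1$, it is at least $k^{d-1}$ because $q(k)\ge ak^{d-1}$. ∎

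*Proof of Theorem 1(b).* Apply Lemma 1 with the loads of an optimal allocation. We must verify Eq. (3) for integers $x,y\ge0$ and $\tau=(M-1)\ell(1)$.

The case $y=0$ is immediate. If $x<y$, the left side is at most $y\ell(y)+(M-1)y\ell(1)\le My\ell(y)$. For $x\ge y\ge1$, we claim that

$$y(x+1)^d-rx^{d+1}\le My^{d+1}+(M-1)(x-y).\tag{4}$$

For $y=1$, this is the inequality $x\psi(x)\le0$. For $y\ge2$, the left side is at most $y^{d+1}\phi(x/y)$, and Lemma 3 applies.

Multiply Eq. (4) by $\ell(x)/x^d$. Since
$$\frac{\ell(x+1)}{(x+1)^d}\le\frac{\ell(x)}{x^d}\le\frac{\ell(y)}{y^d}\le\ell(1),$$
we obtain Eq. (3). ∎

*Proof of Theorem 1(c).* Here $r=1/5$ and $M=21/5$. As in (6, 8, 9), we base the tolls on a relaxation. Let $\bar c_e$ interpolate $c_e$ linearly between integers. Let $y$ minimize $\sum_e\bar c_e(y_e)$ over the expected loads of mixed profiles. This is a linear program, and its value is at most $\min_aSC(a)$.

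For real $y\ge1$ and $\tau=\frac{16}5\ell(y)$, Eq. (3) is linear in $\ell$. For $\ell(x)=x^j$ and $z=x/y$, it reads

$$5(z+1/y)^j-z^{j+1}-16z-5\le0.$$

This is clear for $j\le1$. For $j=2$, the left side is at most $z[(z-2)(3-z)-10(1-1/y)]$, so only $2<z<3$ needs attention. In that case the integer $x$ is at least 3. Hence $(z-2)(3-z)\le3-z\le3(1-1/y)$, as needed.

For $y\in[0,1]$ the toll is constant, so both the left side of Eq. (3) and $M\bar c_e(y)$ are affine in $y$. The former is at most the latter at both endpoints. For $y\ge1$, convexity gives $c_e(y)\le\bar c_e(y)$. Lemma 1 thus applies with $R_e=\frac{21}4\bar c_e(y_e)$. ∎

## 4. Pure Nash equilibria

*Proof of Theorem 2.* Set

$$\epsilon=\frac8{\sqrt{\ln d}},\qquad X=\Big\lfloor\frac{(1-\epsilon)d}{\ln d}\Big\rfloor,\qquad x_0=\Big\lfloor\frac{(1-2\epsilon)d}{\ln d}\Big\rfloor,$$

$$L=12X,\qquad h=4L^2,\qquad m=h^2,\qquad n=\tfrac43L^3=4hX.$$

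For large $d$ we have $8L\le d$ and

$$(1+1/x)^d\ge e^{d/(X+1)}\ge d^{1+\epsilon}\qquad(1\le x\le X).\tag{5}$$

**The game.** There are $n$ users and $L$ *districts*. Each district is an $h\times h$ array of links with latency $x^d$. A *cover* of a district is a set of $8L$ of its links lying in distinct rows. An action consists of any $h$ links in one district, called the user's *home*, and a cover of every other district.

Give each district $n/L$ home users. Its total demand is then at most $hn/L+8Ln=m$. List its links cyclically by row, allocate consecutive runs as covers, and give remaining links to the home users. No link is used twice, so the optimal cost is at most $Lm=16L^5$.

We show that any fixed tolls admit a pure equilibrium with some load above $x_0$. Its cost is at least $(x_0+1)^{d+1}$, which proves the theorem for large $d$. Take any pure equilibrium $a^0$; one exists by (4). We may assume that all its loads are at most $x_0$.

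The idea is to crowd one district while confining each of its home users to few rows. To move her home, such a user would have to enter many crowded rows.

**Step 1: normalization and cheap links.** Let $\beta_p$ be the smallest toll in district $p$. Subtract $\beta_p$ from the tolls there, and charge a fee $(h-8L)(\beta_p-\min_{p'}\beta_{p'})$ for choosing home $p$. This changes the cost of every action by the same constant. All tolls and fees are now nonnegative, and each district has a toll-free link. Label the districts so that district 1 has no fee.

Put $u=(x_0+1)^d$. In any district, at most $hx_0\le n/4$ users touch the row of a given toll-free link in $a^0$. Every other user can exchange any of her links in that district for this link, paying at most $u$ for it. All her links there consequently have toll at most $u$.

These users contribute a total load of at least $\frac34n\cdot8L=m/2$. So each district has at least $m/(2X)=24Lh$ links that are used in $a^0$ and have toll at most $u$. These links meet at least $24L$ rows.

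We can therefore build an action with home 1 from such links. Every action has at most $12L^2$ links, so deviating to this one costs at most $U:=24L^2u$. Hence **every user pays at most $U$ in $a^0$**.

**Step 2: choosing a price threshold.** Sort the links of district 1 by toll, and split them into $L$ consecutive blocks of $m/L$ links. Let $t_j$ be the maximum of $u$ and the tolls in block $j$. Put $S_j=t_1+\dots+t_j$ and $S_{L+1}=\infty$. Since $m/L=4Lh$, Step 1 gives $S_1=u$.

Call $\lambda$ *good* if
$$16LS_j/j\le\lambda\le S_{j+1}/2\qquad\text{for some }j\le L.$$
Measure length by $d\lambda/\lambda$. The values in $[S_j,S_{j+1})$ that are not good have length at most $\ln(32L/j)$. So those in $[u,\infty)$ have total length at most

$$\sum_{j=1}^L\ln\frac{32L}j\le L\ln(32e)<\frac{60d}{\ln d}.$$

The intervals $[d\,x^d,(x+1)^d]$, for integers $x_0+8\le x\le X$, are disjoint and lie above $u$. By Eq. (5), each has length at least $\epsilon\ln d$. Their total length is at least $(64-o(1))d/\ln d$. We can thus fix such an $x$ and a good $\lambda$ with

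$$d\,x^d\le\lambda\le(x+1)^d.$$

Eq. (5) also gives $\lambda\ge d^8u>U+u$.

Let $j$ witness that $\lambda$ is good. The links in the first $j$ blocks have average toll at most $\lambda/(16L)$, and each has toll at most $\lambda/16$. If $j<L$, then $t_{j+1}=S_{j+1}-S_j>\lambda$. Thus all links beyond block $j+1$ have toll above $\lambda$.

**Step 3: filling district 1.** Give each link $e$ of district 1 *slots* $i=1,2,\dots$ with prices $i^d+\tau_e$. Each link has at most $x$ slots priced below $\lambda$. Links in the first $j$ blocks have exactly $x$, and links beyond block $j+1$ have none.

With $b$ home users, the total load of the district is $D(b)=hb+8L(n-b)$. Choose the least integer $b$ for which $D(b)$ is at least the number of slots priced below $\lambda$. Since $D(n/2)\ge mX$, we have $b\le n/2$.

Let $b_p$ be the number of users with home $p$ in $a^0$. All slots occupied in $a^0$ are priced below $\lambda$, and so is the next slot on each used link. Hence $D(b)\ge D(b_1)+24Lh$, which gives $b\ge b_1+24L$. In particular, $b\ge x$.

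Fill the $D(b)$ cheapest slots. These are all slots priced below $\lambda$, together with fewer than $h$ extra slots. By construction,

$$\text{every empty slot costs at least }\lambda\text{, and at least as much as every filled slot.}\tag{6}$$

Choose $b$ users, including all those with home 1 in $a^0$, and call them *residents*. We now distribute the filled slots among the users.

Consider the links in the first $j$ blocks that received no extra slot. Within each row, group them into *packets* of $L$ links, leaving fewer than $L$ over. At most $h+hL\le m/(2L)$ links of these blocks are omitted, which is at most half of them. Packed links thus have average toll at most $\lambda/(8L)$. Their latency is $x^d\le\lambda/(8L)$. So the average cost of a packet is at most $\lambda/4$, and no packet costs more than $L\lambda$.

The number of filled slots outside packets is at most

$$X\Big(\frac mL+\frac m{2L}\Big)+h=\frac m8+h\le\frac m3\le8L(n-b).$$

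The packets therefore contain at least $hb$ filled slots. List the packets by increasing cost, repeating each $x$ times consecutively. Deal the first $4Lb$ entries cyclically to the residents.

As $b\ge x$, no resident receives a packet twice. Each therefore has $h$ distinct links in at most $4L$ rows. The residents' costs in the district average at most $L\lambda$, and differ by at most the largest packet cost. Each resident thus pays at most $2L\lambda$ there.

List the remaining $8L(n-b)$ filled slots row by row, and deal them cyclically to the other users. A row has at most $hX+h\le n/2\le n-b$ filled slots. Each of these users therefore receives a cover.

**Step 4: the other districts.** Consider the game on districts $2,\dots,L$ in which residents take covers everywhere, and all other users choose a home among these districts. Treat fees as constant-cost resources.

Start from $a^0$. A resident whose old home was $p\ne1$ must replace her links there with a cover. In $a^0$, district $p$ has at least $\max\{24Lh,\,48Lb_p\}$ used links, where the second bound is $hb_p/X$. Choose disjoint covers greedily from these links. At each step, at most $8Lb_p$ links have been taken, and at most $8Lh$ lie in rows already used by the current cover. A choice is always available.

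In the resulting allocation, every used link has load at most $x_0+1$ and toll at most $U$. Every fee paid is at most $U$. Rosenthal's potential, the sum of the prices of all occupied slots and all fees, is therefore at most

$$n\,(12L^2\cdot2U+U)\le800L^7u\le\lambda.$$

Let users make improving moves until this game reaches a pure equilibrium. The potential only decreases, and it bounds each user's cost. Hence **each user pays at most $\lambda$ outside district 1**.

**Step 5: equilibrium.** Combine the allocations of Steps 3 and 4. There are three kinds of deviation.

- *The user does not change whether her home is district 1.* She cannot gain inside that district by Eq. (6), or outside it by Step 4.
- *A nonresident moves her home to district 1.* By Eq. (6), her cost there rises by at least $(h-8L)\lambda$. She saves at most $\lambda$ elsewhere.
- *A resident moves her home away.* Her present links in district 1 meet at most $4L$ rows, so any cover contains at least $4L$ new links. She would pay at least $4L\lambda$, but now pays at most $2L\lambda+\lambda$ in total.

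The allocation is a pure Nash equilibrium, and its packed links have load $x>x_0$. ∎

## 5. Tolls with K levels

Write $\kappa=\min\{1,K\ln d/d\}$, and let $d$ be large.

*Proof of Theorem 3, upper bound.* We construct a local mechanism. Put

$$X=\Big\lceil\frac d{\ln d-3\ln\ln d}\Big\rceil,\qquad K'=\min\Big\{K-1,\Big\lfloor X-\frac X{\ln d}\Big\rfloor\Big\},\qquad x_1=X-K'.$$

Then $x_1\ge X/\ln d$, $K'/X=\kappa+o(1)$, and $\beta:=e^{d/X}\le d/\ln^3d$. Let $\hat x$ be the point of $[x_1,X]$ nearest to $x$, and define

$$\sigma_j(x)=X^je^{-j(X-\hat x)/X}.$$

Assign the toll $\frac12\sum_j\alpha_j\sigma_j$ to the latency $\sum_j\alpha_jx^j$. This toll is nondecreasing and takes at most $K'+1\le K$ values.

Apply Lemma 1 with $\nu=2$ and the loads of an optimal allocation. By linearity, it suffices to consider a monomial $x^j$ with $j\le d$. Let $g(x)=\max\{x^j,\sigma_j(x)\}$. This equals $\sigma_j(x)$ for $x\le X$, and $x^j$ for $x\ge X$. The left side in Lemma 1 is

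$$y\big[2(x+1)^j+\sigma_j(x+1)\big]-x\big[x^j+\sigma_j(x)\big]\le3y\,g(x+1)-x\,g(x).$$

If $x<x_1$, this is at most $3y\sigma_j(x_1)\le3X^de^{-dK'/X}y^{j+1}$.

If $x\ge x_1$, then $g(x+1)\le\beta g(x)$, so the expression is positive only when $x<3\beta y$. Since $g(x)\le\max\{x,X\}^j\le(x\ln d)^j$, it is then at most $(3\beta\ln d)^{d+1}y^{j+1}$.

The price of anarchy is consequently at most

$$\max\big\{3X^de^{-dK'/X},\ (3d/\ln^2d)^{d+1}\big\}=(d/\ln d)^de^{-\kappa d+o(d)}.\qquad∎$$

*Proof of Theorem 3, lower bound.* First consider arbitrary tolls on $G_n$. Use independent choices with probabilities $v_e/n$ in Lemma 2. The moment $\mathbb E\,\mathrm{Bin}(n,p)^{d+1}$ is convex in $p$, so the cost is at least $n\,\mathbb E\,\mathrm{Bin}(n,1/n)^{d+1}$. Letting $n\to\infty$ gives the lower bound $\mathcal B_{d+1}$, the $(d+1)$th moment of a Poisson variable of mean one. This extends the mixed-equilibrium bound of (6). Since $\mathcal B_{d+1}=(d/\ln d)^de^{-d+o(d)}$ (16), it settles the case $\kappa=1$.

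For $\kappa<1$, now let $X$ be the largest integer with $(1+1/X)^d\ge2X+1$, so that $X\sim d/\ln d$. We verify the hypothesis of Lemma 2 with

$$n=11X^2,\qquad R=\tfrac1{10}X^{d+1}(3X)^{-K}.$$

This suffices, because $(3X)^K\le d^K=e^{\kappa d}$. We may assume that every $v_e<X$.

For a single random load $Y$ with mean $v\le n/2$, put $p_i=\Pr(Y=i)$. Decomposing $f$ into unit steps, with $f(0)=0$, gives

$$\mathbb E[vf^+(Y)-Yf(Y)]=\sum_{t\ge1}\big(f(t)-f(t-1)\big)A_t,$$

$$A_t=v\Big(1-\frac{t-1}n\Big)p_{t-1}-\mathbb E\big[(Y-v)\mathbf 1_{Y\ge t}\big].$$

Clearly $A_t\ge0$ when $t$ exceeds all values of $Y$. If $Y\ge b$ for an integer $b\ge0$, then $A_t=0$ for $t\le b$, and

$$A_{b+1}=b\Big(1-\frac vn\Big)p_b,\qquad A_{b+2}=(b+1)\Big(1-\frac vn\Big)p_{b+1}-(v-b)p_b.$$

Thus $A_{b+1}\ge0$, and

$$A_{b+2}\ge0\quad\text{whenever } v\le b+2\text{ and }p_{b+1}\ge4p_b.\tag{7}$$

**One crowded link.** Choose a link with $v_e\ge1$, call it link 1, and put $b=\lfloor v_1\rfloor-1$. Let $\mathcal T$ consist of $X$ and all integers $i\in[b+2,X]$ with $\tau_1(i+1)>\tau_1(i)$. Then $|\mathcal T|\le K$.

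Give the $s$th smallest element of $\mathcal T$ probability $\frac1{10}(3X)^{-s}$. These probabilities sum to at most $1/(20X)$. With the remaining probability draw $Z_{v'}$, where $v'$ is chosen to make the overall mean $v_1$. Then $v_1-\frac1{19}\le v'\le v_1$. Call the resulting variable $Y_1$. It satisfies $b\le Y_1\le X$ and the conditions in Eq. (7). Also, $\mathbb EY_1^{d+1}\ge R$.

If $t\ge b+3$ and $\tau_1(t)>\tau_1(t-1)$, our choice of probabilities gives
$$A_t\ge\tfrac12p_{t-1}-X\Pr(Y_1\ge t)\ge0.$$
The latency terms with $t\ge b+3$ satisfy

$$\sum_{t\ge b+3}\Delta(t-1)A_t\ge\sum_{i=b+2}^{X}p_i\Big[\tfrac12\Delta(i)-i^{d+1}\Big]\ge0,$$

because $(1+1/i)^d\ge2i+1$ for $i\le X$. Link 1 therefore contributes a nonnegative term to Eq. (1).

**The other links.** Given $Y_1$, set $W_e=v_e(n-Y_1)/(n-v_1)$ for $e\ne1$. Round this vector to integers $Y_e$ with sum $n-Y_1$. Then $\mathbb EY_e=v_e$, and
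$$|W_e-v_e|\le\frac{X^2}{n-X}\le\frac1{10}.$$

If no positive integer is within $\frac1{10}$ of $v_e$, then $Y_e$ takes at most two adjacent values, and every $A_t\ge0$. Otherwise, write that integer as $b+1$. Then $Y_e\in\{b,b+1,b+2\}$ and $p_{b+1}\ge\frac45$, so Eq. (7) again gives $A_t\ge0$ for all $t$. Since $f_e$ is nondecreasing, these links also contribute nonnegative terms, and Eq. (1) holds. ∎
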